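# The Optimal Approximation Exponent for $\ell_1-\ell_p$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best exponent in the worst-case ratio with which $\|Ax-b\|_q^q+\lambda\|x\|_p^p$ can be minimized in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$. Here $0<p<1\le q\le2$ are fixed rationals and $A$ is an $m\times n$ matrix. The answer involves an explicit quantity $k_0$, which for $q=1,2$ is the sparsity bound implied by the known lower bounds for nonzero entries of minimizers. We give a deterministic method with ratio $13\min\{m,n,\lceil k_0\rceil\}^{1-p}$, and we prove that ratio $\max\{m,n,k_0\}^{1-p-\epsilon}$ is NP-hard for every small $\epsilon>0$. For normalized data, the optimal dimension-free exponent of $1/\lambda$ is $q(1-p)/(q-p)$. In this sense $\ell_1-\ell_p$ minimization is strictly harder to approximate than $\ell_2-\ell_p$ minimization. The main tool is a deterministic reduction whose sparsity gap is stable under residuals measured in the $\ell_1$ norm.

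**Keywords:** $\ell_1-\ell_p$ minimization, least absolute deviation, lower bound, hardness of approximation, lossless condenser

## 1 Introduction

Sparse solutions of linear systems are usually sought through a surrogate for the number $\|x\|_0$ of nonzero entries. The convex surrogate $\|x\|_1$ leads to a linear program [7]. The closer surrogate $\|x\|_p^p=\sum_i|x_i|^p$, with $0<p<1$, leads to $\ell_p$ minimization

$$\min\ \|x\|_p^p\quad\text{s.t. } Ax=b. \tag{1}$$

For noisy measurements one considers instead $\ell_q-\ell_p$ minimization

$$F^*:=\min_{x\in\mathbb R^n}F(x),\qquad F(x):=\|Ax-b\|_q^q+\lambda\|x\|_p^p. \tag{2}$$

For $q=2$, Chen, Xu and Ye [9] bounded the nonzero entries of local minimizers from below, and Lu [18] developed reweighted methods with a fixed smoothing parameter. Xiu, Kong, Li and Qi [23] obtained both kinds of results for the robust loss $q=1$. They compare their methods by the objective values attained. Their theorems, however, guarantee only stationarity, and $x=0$ is always stationary. This leaves a basic question. How close to $F^*$ can an efficient method be guaranteed to come, and does the robust loss change the answer?

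Exact minimization is strongly NP-hard [8, 14], and Chen et al. [10] also excluded certain additive errors. For the sparsest solution of a linear system, the classical lower bound is the ratio $2^{\log^{1-\epsilon}n}$, under a quasi-polynomial hardness assumption [1, 2]. Foster, Karloff and Thaler [13] extended it to inexact solutions, and they obtained a small polynomial ratio from a projection games conjecture. Recent work treats sparse vectors in subspaces [6], subspace distortion [5] and condition numbers in sparse least squares [17]. There has also been strong recent progress for lattices and codes [16, 24].

A gap in $\|x\|_0$ does not settle the question for (1) or (2), because a dense solution with tiny entries can have a small $\ell_p$ cost. One has to show that sparse vectors leave a large residual, and any polynomial loss in that estimate lowers the final exponent. We know of no earlier polynomial lower bound on the ratio for a fixed $p\in(0,1)$.

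In this paper, we find the optimal exponent for all fixed rationals $0<p<1\le q\le2$. Put

$$a:=\max_i\|A_i\|_q,\qquad k_0:=\left(\frac{a^p\,\|b\|_q^{q-p}}{\lambda}\right)^{\frac{q}{q-p}}, \tag{3}$$

where $A_i$ is the $i$th column of $A$. We show that ratio $13\min\{m,n,\lceil k_0\rceil\}^{1-p}$ is attainable in polynomial time (Theorem 3.1), whereas ratio $\max\{m,n,k_0\}^{1-p-\epsilon}$ is NP-hard (Theorem 5.1). For $q=1$ it is NP-hard even to tell whether $x=0$ is a global minimizer or misses the minimum by the latter factor.

Two consequences follow when $\mathrm P\neq\mathrm{NP}$. First, $\ell_1$ minimization has the best possible approximation exponent for (1). Second, for normalized data the best exponent of $1/\lambda$ is $q(1-p)/(q-p)$. At $p=1/2$ this is $2/3$ for least squares and $1$ for least absolute deviation.

The lower bounds rest on Theorem 4.7. It says that, for integer matrices $C$ whose columns have $\ell_1$ norm at most $n^\epsilon$, it is NP-hard to distinguish the following two cases:

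- $Cx=0$ for some nonzero $x\in\{0,1\}^n$ with $\|x\|_0\le n^\epsilon$;
- $\|Cx\|_1\ge\|x\|_1$ for every real $x$ with $\|x\|_0\le n^{1-\epsilon}$.

Our contribution here is the stability estimate. We claim no novelty for what it implies about exact solutions.

The reduction does not use the PCP theorem, but it borrows several ideas. Recursive systems of signed local tables go back to Dinur et al. [12]. We compress the tables with the condensers of Guruswami, Umans and Vadhan [15], in the linear form noted by Cheraghchi [11]. That lossless expansion preserves the $\ell_1$ norm of sparse vectors is due to Berinde et al. [4]. Our agreement arguments are in the spirit of [3, 20], and our use of local minimality follows expander decoding [22]. The upper bound combines a standard fact about basic solutions with Maurey's rounding argument [19].

Section 2 collects notation and tools, and Section 3 gives the approximation method. Section 4 proves the stable gap theorem. Section 5 derives the lower bounds, and Section 6 closes with some remarks.

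## 2 Preliminary

This section explains the quantity $k_0$ and introduces the hash families used in the reduction.

### 2.1 Notation

The rationals $0<p<1\le q\le2$ are fixed. The data $A\ne0$, $b\ne0$ and $\lambda>0$ are rational. A method has *ratio* $R$ if its output always satisfies $F(x)\le RF^*$. Logarithms are to base 2.

A *table* is a real-valued function on a finite set. It is *$\ell$-sparse* if it has at most $\ell$ nonzero values. For a map $h$, the table $h\mu$ is defined by $(h\mu)(y)=\sum_{h(v)=y}\mu(v)$, so that $\|h\mu\|_1\le\|\mu\|_1$.

Let $K,Z$ be subspaces of a finite vector space $V$ over $\mathbb F_2$. For a subset $P$ of $V/Z$ or a table $\nu$ on $V/Z$, we write $P\bmod K$ and $\nu\bmod K$ for the images in $V/(Z+K)$. A coset of $K$ meets a coset of $Z$ exactly when the two have the same image there. Tables $\mu$ on $V/K$ and $\nu$ on $V/Z$ *agree within* $\Delta$ if

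$$\|(\mu\bmod Z)-(\nu\bmod K)\|_1\le\Delta.$$

We also put

$$\operatorname{col}_K(\nu):=\|\nu\|_1-\sum_{z\in V/(Z+K)}\ \max_{v\subseteq z}|\nu(v)|.$$

Families may have repeated members, and $\mathbb E$ denotes the uniform average over a family.

### 2.2 Lower bound for nonzero entries and the quantity $k_0$

Let $\theta:=(\lambda/a^q)^{1/(q-p)}$. Then

$$a^q\theta^q=\lambda\theta^p,\qquad k_0=\frac{F(0)}{\lambda\theta^p}. \tag{4}$$

The nonzero entries of a local minimizer have modulus at least $p^{1/(1-p)}\theta$ when $q=1$ [23, Theorem 2.3], and at least $(p(1-p)/2)^{1/(2-p)}\theta$ when $q=2$ [9]. In both cases a global minimizer therefore has $O(k_0)$ nonzero entries.

Considering separately the cases $\|x\|_1\le\|b\|_q/(2a)$ and $\|x\|_1>\|b\|_q/(2a)$, and using $\|x\|_1\le\|x\|_p$, we also obtain

$$F^*\ge f_0:=\min\left\{(\|b\|_q/2)^q,\ \lambda(\|b\|_q/(2a))^p\right\}. \tag{5}$$

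### 2.3 Lossless families

**Definition 2.1** *A family $\mathcal K$ of subspaces of $V$ is $(L,\eta)$-lossless modulo $Z$ if*

$$\mathbb E_{K\in\mathcal K}|P\bmod K|\ge(1-\eta)|P|\quad\text{for all }P\subseteq V/Z\text{ with }|P|\le L.$$

*We omit "modulo $Z$" when $Z=0$. A family of linear maps is lossless if the family of its kernels is.*

Replacing each member of $\mathcal K$ by a smaller subspace preserves this property.

**Lemma 2.2**

*(a) If $\mathcal K$ is $(L,\eta)$-lossless modulo $Z$, then every $L$-sparse table $\nu$ on $V/Z$ satisfies*

$$\mathbb E\operatorname{col}_K(\nu)\le\eta\|\nu\|_1,\qquad \mathbb E\|\nu\bmod K\|_1\ge(1-2\eta)\|\nu\|_1.$$

*(b) If $\mathcal K$ is $(L|Z|,\eta)$-lossless with $L\ge1$, then it is $(L,\eta)$-lossless modulo $Z$, and $\Pr[K\cap Z\ne0]\le2\eta$.*

*(c) If the maps $h$ are $(2^u,\eta)$-lossless on $X$, then the maps $h\otimes I$ are $(2^u,2u\eta)$-lossless on $X\otimes G$, for every finite $\mathbb F_2$-space $G$.*

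**Proof** (a) With $P_t=\{v:|\nu(v)|>t\}$ we have

$$\operatorname{col}_K(\nu)=\int_0^\infty\big(|P_t|-|P_t\bmod K|\big)\,dt. \tag{6}$$

This gives the first inequality. The triangle inequality in each fiber gives $\|\nu\bmod K\|_1\ge\|\nu\|_1-2\operatorname{col}_K(\nu)$, and the second follows.

(b) The preimage $\tilde P\subseteq V$ of $P\subseteq V/Z$ has $|P||Z|$ elements, and $|\tilde P\bmod K|\le|P\bmod K|\,|Z|$. This proves the first claim. For the second, apply losslessness to the set $Z$, whose image has at most $|Z|/2$ elements when $K\cap Z\ne0$.

(c) Regard elements of $X\otimes G$ as tuples over $X$, on which $h$ acts componentwise. We prove by induction on $|P|\le2^u$ that

$$\mathbb E(|P|-|hP|)\le2\eta|P|\log|P|.$$

The case $|P|=1$ is clear. Otherwise choose a component that is not constant on $P$. Split $P$ into classes $P_x$ according to its value, and put $w(x)=|P_x|$. Keep one largest class in each fiber of $h$. The kept classes have disjoint images, so

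$$|P|-|hP|\le\operatorname{col}_{\ker h}(w)+\sum_x(|P_x|-|hP_x|).$$

A subset of $X$ with $s$ elements, $1\le s\le2^u$, loses on average at most $2\eta(s-1)$ elements under $h$. Hence (6) gives $\mathbb E\operatorname{col}_{\ker h}(w)\le2\eta(|P|-\max w)$. Every class other than one largest class has size at most $|P|/2$. Therefore

$$|P|-\max w+\sum_xw(x)\log w(x)\le|P|\log|P|,$$

which completes the induction. □

**Proposition 2.3** *([15, Theorem 3.3], see also [11]) Let $1\le u\le d$ and $1/\alpha$ be positive integers, let $0<\eta<1/2$, and put $g=\lceil\log(d^2/\eta)\rceil$. There is a $(2^u,\eta)$-lossless family of at most $2^{2g/\alpha}$ linear maps on $\mathbb F_2^d$, each of rank at most $(1+\alpha)u+2g/\alpha$. It can be constructed deterministically in time polynomial in $d$ and $2^{g/\alpha}$.*

**Proof** The cited theorem states the following. Let $E$ be irreducible of degree $d$ over $\mathbb F_Q$. For $\deg f<d$ and $y\in\mathbb F_Q$, put

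$$h_y(f)=\big((f^{H^i}\bmod E)(y)\big)_{0\le i<t}.$$

Then every set $P$ of at most $H^t$ polynomials satisfies

$$\sum_y|h_y(P)|\ge\big(Q-(d-1)(H-1)t\big)|P|.$$

Take $H=2^{g/\alpha}$, $Q=2^gH$ and $t=\lceil\alpha u/g\rceil\le d$, and restrict $f$ to have coefficients in $\mathbb F_2$. The maps $h_y$ are $\mathbb F_2$-linear because $H$ is a power of two. Moreover, $H^t\ge2^u$, $dHt/Q\le\eta$ and $t\log Q\le(1+\alpha)u+2g/\alpha$. The polynomial $E$ can be found deterministically [21]. □

## 3 An approximation method based on $\ell_1$ minimization

The method solves a short sequence of convex problems and sparsifies each solution in two ways. Let

$$G(x):=\|Ax-b\|_q^q+\lambda\theta^{p-1}\|x\|_1.$$

**Algorithm 1: An approximation method for (2)**

For every power of two $\tau$ in $[(f_0/\lambda)^{1/p},\,2(F(0)/\lambda)^{1/p}]$, do the following.

1) Find $y$ that minimizes $\|Ay-b\|_q^q$ subject to $\|y\|_1\le\tau$, up to the additive error $f_0$.

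2) Find a basic optimal solution $z$ of $\min\{\|z\|_1: Az=Ay\}$.

3) Set $w=z$. For $i=1,\dots,n$, if $0<|w_i|<\theta$, replace $w_i$ by $0$ or by $\theta\operatorname{sgn}(w_i)$, whichever gives the smaller $G(w)$.

Return the point with the least value of $F$ among $0$ and all the points $z,w$.

**End**

**Theorem 3.1** *Algorithm 1 can be implemented in deterministic polynomial time with ratio $13\min\{m,n,\lceil k_0\rceil\}^{1-p}$.*

**Proof** A global minimizer has $\ell_1$ norm at most $\rho:=(F^*/\lambda)^{1/p}$. By (5), some $\tau$ in the loop lies in $[\rho,2\rho]$. For this $\tau$ we have $\|Az-b\|_q^q\le2F^*$ and $\|z\|_1\le2\rho$. Since $z$ is basic, it has at most $\min\{m,n\}$ nonzero entries. Hölder's inequality gives

$$F(z)\le2F^*+\lambda\min\{m,n\}^{1-p}(2\rho)^p\le4\min\{m,n\}^{1-p}F^*.$$

To analyze step 3, suppose that $w_i$ is rounded at random without bias. The increment $\xi$ has mean zero and satisfies $\mathbb E|\xi|^q\le2\theta^{q-1}|w_i|$, and the mean of $\|w\|_1$ is unchanged. For $1\le q\le2$, with $\operatorname{sgn}(0)=0$,

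$$|s+t|^q\le|s|^q+q|s|^{q-1}\operatorname{sgn}(s)\,t+2|t|^q.$$

Applying this to each row and using (4), we see that the mean increase of $G$ is at most

$$4a^q\theta^{q-1}|w_i|=4\lambda\theta^{p-1}|w_i|.$$

The choice made in step 3 does at least as well. At the end, all nonzero entries of $w$ have modulus at least $\theta$. Hence

$$F(w)\le G(w)\le2F^*+5\lambda\theta^{p-1}\|z\|_1\le\big(2+10(\rho/\theta)^{1-p}\big)F^*.$$

By (4), $(\rho/\theta)^p=k_0F^*/F(0)$. So either $F(0)\le k_0^{1-p}F^*$ or $\rho/\theta<k_0$. This proves the bound with the constant 12 in exact arithmetic.

The loop has polynomially many passes. Step 1 takes polynomial time by the ellipsoid method, and step 2 is a linear program. By (5), polynomially many bits of $\theta$, of $f_0$ and of the compared values suffice to keep the constant below 13. □

For $q=1$, the output can be used to start Algorithm 4 of [23]. With an admissible smoothing parameter $\epsilon_0\le f_0$, that method never increases a function lying between $F$ and $F+\epsilon_0$. Its accumulation points are stationary in the sense of [23, Theorem 4.1], and they retain the above ratio with 14 in place of 13.

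## 4 A stable gap theorem for sparse vectors

We encode an assignment to a Boolean formula by tables on many quotient spaces. Subsection 4.1 shows that sparse tables which nearly agree come from one sparse table. Subsections 4.2 and 4.3 use this to shrink the spaces until their size is only slightly larger than the allowed sparsity.

### 4.1 Gluing sparse tables

**Definition 4.1** *Let $0<\delta\le1$ and $\eta=\delta/50$. Three families $\mathcal K_1,\mathcal K_2,\mathcal K_3$, each consisting of $D$ subspaces of $V$, form an $(L,\delta)$-frame if the following hold.*

*(F1) Each family is $(L,\eta)$-lossless modulo $0$, modulo $K'$, and modulo $K'+K''$, whenever $K'$ and $K''$ come one from each of the other two families.*

*(F2) Take any two of the families, and assign to each of their members $K$ a set $v_K$ that is a coset of $K$ or is empty. Suppose that $v_K\cap v_{K'}\ne\emptyset$ for at least a fraction $1-\delta$ of the pairs with one member in each family. Then some point lies in more than $3/4$ of these $2D$ sets.*

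Below, "all $K$" refers to the $3D$ members of the frame.

**Lemma 4.2** *In an $(L,\delta)$-frame, let $P_K\subseteq V/K$ satisfy $|P_K|\le L$. Suppose that no $w\in V$ has $w+K\in P_K$ for more than half of all $K$. Put $s=\max_i\mathbb E_{K\in\mathcal K_i}|P_K|$. Then*

$$\Xi:=\sum_{i<j}\mathbb E_{K\in\mathcal K_i,\,K'\in\mathcal K_j}\big|(P_K\bmod K')\,\triangle\,(P_{K'}\bmod K)\big|\ \ge\ \frac{\delta s}{2}.$$

**Proof** Suppose that $\Xi<\delta s/2$, and assume without loss of generality that $\mathcal K_1$ attains $s$. For $K\in\mathcal K_1$ and $K'$ in another family, fix a matching between $P_K$ and $P_{K'}$ by choosing one pair of cosets above each common image in $V/(K+K')$. For $v\in P_K$, let $v_{K'}$ be its partner, or the empty set if it has none.

Choose $K,K',K''$ independently from $\mathcal K_1,\mathcal K_2,\mathcal K_3$. Call $v\in P_K$ *bad* if one of the following occurs.

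1. One of $v_{K'}$ and $v_{K''}$ is empty.
2. The coset $v_{K'}$ exists but meets no member of $P_{K''}$.
3. The coset $v_{K''}$ exists and has the same image in $V/(K+K'+K'')$ as another member of $P_{K''}$.

The number of members of $P_K$ without a partner in $P_{K'}$ is

$$\big(|P_K|-|P_K\bmod K'|\big)+\big|(P_K\bmod K')\setminus(P_{K'}\bmod K)\big|.$$

The same expression for the pair $K',K''$ bounds the count in case 2, because $v\mapsto v_{K'}$ is injective on matched elements. By (F1), cases 1 and 2 together contribute at most $3\eta s+\Xi$ on average. Case 3 contributes at most $2(|P_{K''}|-|P_{K''}\bmod(K+K')|)$. Two applications of (F1) bound the mean of this by $4\eta s$.

The mean number of bad elements is therefore at most $7\eta s+\Xi<\delta s$. Hence there are $K$ and $v\in P_K$ such that $v$ is bad for less than a fraction $\delta$ of the pairs $(K',K'')$.

When $v$ is not bad, $v_{K'}$ meets some $v'\in P_{K''}$. The cosets $v'$, $v_{K'}$, $v$ and $v_{K''}$ have the same image modulo $K+K'+K''$, so $v'=v_{K''}$. Thus (F2) applies to $\mathcal K_2$ and $\mathcal K_3$. It gives a point $w$ whose coset belongs to the corresponding set $P$ for more than $3D/2$ members of the frame, a contradiction. □

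**Theorem 4.3** *In an $(L,\delta)$-frame, let $\mu_K$ be $\ell$-sparse tables on $V/K$, where $4\ell\le L$. Suppose that any two tables from different families agree within $\Delta$. Then there is a $3\ell$-sparse table $\mu$ on $V$ with the following property.*

*Let $Z$ be a subspace such that some $\mathcal K_i$ is $(L,\delta/50)$-lossless modulo $Z$. If an $\ell$-sparse table $\nu$ on $V/Z$ agrees within $\Delta$ with $\mu_K$ for every $K\in\mathcal K_i$, then*

$$\|\nu-(\mu\bmod Z)\|_1\le40\Delta/\delta.$$

**Proof** We may assume that $\ell$ is a positive integer. We first choose the support of $\mu$. Start with $S=\emptyset$ and $S_K=\operatorname{supp}\mu_K$. While some $w\notin S$ has $w+K\in S_K$ for at least half of all $K$, add $w$ to $S$ and add $w+K$ to every $S_K$. After $t\le3\ell$ additions, (F1) gives

$$3D(1-\eta)t\le\sum_K|S_K|\le3D\ell+\tfrac32Dt,$$

so $t<3\ell$. The process therefore stops with $|S|<3\ell$ and $|S_K|\le4\ell$.

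Let $\mu$ minimize $\sum_K\|\mu_K-(\mu\bmod K)\|_1$ among tables supported on $S$. Put

$$r_K=\mu_K-(\mu\bmod K),\qquad R=\sum_{i=1}^3\mathbb E_{K\in\mathcal K_i}\|r_K\|_1.$$

Each $r_K$ is supported on $S_K$, and residuals from different families still agree within $\Delta$.

For every $w\in V$, at most half of the numbers $r_K(w+K)$ are positive, and at most half are negative. For $w\notin S$ this follows from the stopping rule. For $w\in S$, a small change of $\mu(w)$ would otherwise lower the objective.

Consequently Lemma 4.2 applies to the sets $P_K=\{v:\pm r_K(v)>t\}$, for each sign and each $t>0$. Write $\Xi_\pm(t)$ for the corresponding value of $\Xi$. Bounding the maximum $s$ from below by the average over the three families, we obtain

$$\int_0^\infty\big(\Xi_+(t)+\Xi_-(t)\big)\,dt\ge\frac{\delta R}{6}. \tag{7}$$

We now bound this integral from above. Fix $K,K'$ from different families and $z\in V/(K+K')$. Among the values $r_K(v)$ with $v\subseteq z$, let $\sigma_K(z)$ be their sum, and let $M_K^\pm(z)$ be the largest of the positive parts $(\pm r_K(v))_+$. Let $c_K(z)$ be the sum of their moduli with one largest modulus omitted. Deleting the other values changes $\sigma_K(z)$ by at most $c_K(z)$, and the values of sign opposite to the largest have total modulus at most $c_K(z)$. Hence

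$$|M_K^\pm(z)-(\pm\sigma_K(z))_+|\le c_K(z).$$

Define the same quantities for $K'$. Since $z\in P_K\bmod K'$ exactly when $M_K^\pm(z)>t$, the pair $K,K'$ contributes to the integral the amount

$$\sum_z\sum_\pm|M_K^\pm(z)-M_{K'}^\pm(z)|\le\sum_z\big(|\sigma_K(z)-\sigma_{K'}(z)|+2c_K(z)+2c_{K'}(z)\big).$$

The right side is at most $\Delta+2\operatorname{col}_{K'}(r_K)+2\operatorname{col}_K(r_{K'})$. By Lemma 2.2(a), the integral in (7) is therefore at most $3\Delta+4\eta R$. As $\eta=\delta/50$, it follows that $R\le35\Delta/\delta$.

Finally, $\nu-(\mu\bmod Z)$ is $4\ell$-sparse, and its image modulo $K\in\mathcal K_i$ has norm at most $\Delta+\|r_K\|_1$. Lemma 2.2(a) yields

$$\|\nu-(\mu\bmod Z)\|_1\le\frac{\Delta+R}{1-2\eta}\le\frac{40\Delta}{\delta}.\qquad\square$$

Note that this error bound does not depend on the magnitudes of the tables.

### 4.2 The first type of reduction: tensor contraction

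**Definition 4.4** *A system of dimension $d$ consists of finitely many indices $i$, each carrying an unknown table $\mu_i$ on $V=\mathbb F_2^d$, together with constraints of two kinds.*

- *An equation $(i,\varphi,j,\psi)$, with linear maps $\varphi,\psi:V\to V$, has error $\|\varphi\mu_i-\psi\mu_j\|_1$.*
- *An exclusion $(i,B)$, with $B$ an affine subspace of codimension at most 3, has error $\|\mu_i|_B\|_1$.*

*The size of the system is the total number of indices and constraints. The defect of $(\mu_i)$ is the largest error. The system is solvable if some choice of unit point masses has defect zero. It is $(\ell,M)$-rigid if $\ell$-sparse tables with defect $\Delta$ always satisfy $\|\mu_i\|_1\le M\Delta$ for all $i$.*

We identify any $d$-dimensional space with $V$, and we embed targets of smaller dimension in $V$.

**Proposition 4.5** *There is an absolute integer $c\ge1$ with the following property. Fix a positive integer $J$. Let $\Phi$ be a 3-CNF formula with at most $N$ variables and at most $N$ clauses, where $N$ is sufficiently large, and put $u=J\lceil\log N\rceil$. In polynomial time one can construct a system of dimension $(3u)^5$ and size at most $N^c$. It is solvable if $\Phi$ is satisfiable, and it is $(2^u/N^c,N^c)$-rigid otherwise.*

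**Proof** Put $e=3u$, $Y=\mathbb F_2^e$, $X=Y\otimes Y$, $\delta=1/(40e^4)$ and $\eta=\delta/50$. All implied constants in this proof are absolute.

*Contractions.* Proposition 2.3 with $\alpha=1$ gives a $(2^u,\eta/(2u))$-lossless family of $e^{O(1)}$ maps $h$ on $X$. Their ranks are at most $2u+O(\log u)\le e-3$. For each $h$ and each set $\Omega$ of three coordinates of $X$, choose a linear surjection $\gamma:X\to Y$ such that $\ker\gamma\subseteq\ker h$ and the first three coordinates of $\gamma$ are those in $\Omega$.

Let $\mathcal G$ be the resulting family, and let $\mathcal G_\Omega$ be its part with a given $\Omega$. Then $|\mathcal G|=e^{O(1)}$. Write

$$\gamma^{(i)}:Y^{\otimes j}\to Y^{\otimes(j-1)}$$

for the *contraction* that applies $\gamma$ to factors $i$ and $i+1$. By Lemma 2.2(c), these maps are $(2^u,\eta)$-lossless as $\gamma$ ranges over $\mathcal G_\Omega$ or over $\mathcal G$.

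The kernel of a product of contractions on disjoint pairs of factors is the sum of their kernels. So the same losslessness holds modulo the kernels of contractions on other, disjoint pairs.

*A frame.* We claim that for $j\ge6$ the kernels of $\gamma^{(1)}$, $\gamma^{(3)}$ and $\gamma^{(5)}$, with $\gamma\in\mathcal G$, form a $(2^u,\delta)$-frame. Condition (F1) has just been checked.

For (F2), reorder the factors as $X\otimes X\otimes G$, and suppress the identity on $G$. The given nonempty sets have the forms

$$\{w:(\gamma\otimes I)w=y_\gamma\}\qquad\text{and}\qquad\{w:(I\otimes\gamma')w=z_{\gamma'}\}.$$

If two such sets meet, then

$$(I\otimes\gamma')y_\gamma=(\gamma\otimes I)z_{\gamma'}. \tag{8}$$

Put $t=e^2$, and sample $t+1$ maps independently from each of the two families. All $(t+1)^2$ pairs of sets meet with probability at least $0.9$. Let $\Gamma,\Gamma':X\to Y^t$ be obtained by stacking the first $t$ maps in each sample. By Lemma 2.2(b), a given nonzero vector lies in $\ker\gamma$ with probability at most $1/100$. Hence each of $\Gamma,\Gamma'$ fails to be injective with probability at most $2^t100^{-t}\le0.02$.

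We can therefore fix the first $t$ maps in each sample so that all these events hold with conditional probability at least $0.86$. Let $y,z$ be the stacked values, let $\Gamma^-$ and $\Gamma'^-$ be left inverses, and put $w=(\Gamma^-\otimes I)y$. By (8), we have $(I\otimes\gamma')w=z_{\gamma'}$ whenever the set of $\gamma'$ meets the $t$ fixed sets of the first family. In particular $w=(I\otimes\Gamma'^-)z$, so the symmetric statement holds too. Thus $w$ lies in at least a fraction $0.86$ of the sets in each family, which proves (F2).

*The system.* Let $r$ be least with $e^r\ge N$. For large $N$ we have $r\ge6$ and $e^r\le N^2$. Regard the variables of $\Phi$ as coordinates of $Y^{\otimes r}$.

A *forest of level $j$* is an ordered list of $j$ binary trees with $r$ leaves in total, whose internal nodes are labeled by members of $\mathcal G$. Performing its contractions gives a surjection $\pi_{\mathcal T}:Y^{\otimes r}\to Y^{\otimes j}$. Joining trees $i$ and $i+1$ under a new root labeled $\gamma$ gives a *child* of $\mathcal T$, whose map is $\gamma^{(i)}\pi_{\mathcal T}$. Each level has at most $(4|\mathcal G|)^r=N^{O(1)}$ forests.

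The indices of the system are the forests of level 5. Whenever two of them have a common child, we impose the equation given by the two contractions leading to that child. Whenever the variables of a clause occur among the coordinates of $\pi_{\mathcal T}$, we exclude for $\mathcal T$ the affine subspace on which the clause is false. The size is $N^{O(1)}$. If $w$ satisfies $\Phi$, the point masses at $\pi_{\mathcal T}(w)$ have defect zero.

*Rigidity.* Suppose that $\Phi$ is unsatisfiable. Take $\ell$-sparse tables with defect $\Delta$, where $4\cdot3^r\ell\le2^u$, and put $\Delta_j=(80/\delta)^{j-5}\Delta$. We construct $3^{j-5}\ell$-sparse tables $\mu_{\mathcal T}$ for the forests of each level $j=5,\dots,r$. We maintain the property that two tables of level $j$, contracted to a common child, differ by at most $\Delta_j$ in norm. For $j=5$ this is given.

Let $\mathcal T$ have level $j+1$. Children formed at disjoint pairs have a common child, so their tables agree within $\Delta_j$. Apply Theorem 4.3 to the children formed at positions 1, 3 and 5, and call the result $\mu_{\mathcal T}$. Every pair $\{i,i+1\}$ is disjoint from one of $\{1,2\}$, $\{3,4\}$, $\{5,6\}$. Hence the conclusion of Theorem 4.3 applies to every child $\mathcal T'$, and it gives

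$$\|\gamma^{(i)}\mu_{\mathcal T}-\mu_{\mathcal T'}\|_1\le40\Delta_j/\delta=\Delta_{j+1}/2.$$

The triangle inequality now gives the required property at level $j+1$.

At level $r$ we obtain a single table $\mu$ on $Y^{\otimes r}$. Summing the errors along a chain of children shows that

$$\|\pi_{\mathcal T}\mu-\mu_{\mathcal T}\|_1\le\Delta_r\quad\text{for every }\mathcal T\text{ of level }5. \tag{9}$$

Fix a clause, and let $\mu'$ be the restriction of $\mu$ to the points that falsify it. Contract the first two factors $r-5$ times. At each step, choose $\Omega$ so that the variables of the clause remain coordinates. Then use Lemma 2.2(a) to choose $\gamma\in\mathcal G_\Omega$ that retains at least half the norm of the current image of $\mu'$. The resulting forest $\mathcal T$ has an exclusion $B$ for this clause, and

$$2^{-r}\|\mu'\|_1\le\|\pi_{\mathcal T}\mu'\|_1=\|(\pi_{\mathcal T}\mu)|_B\|_1\le\Delta+\Delta_r\le2\Delta_r.$$

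Every point falsifies some clause, so $\|\mu\|_1\le N2^{r+1}\Delta_r=N^{O(1)}\Delta$. By (9), the given tables obey a bound of the same form. Since also $4\cdot3^r=N^{O(1)}$, the proposition follows. □

### 4.3 The second type of reduction: independent quotients

The tables of Proposition 4.5 have $2^{(3u)^5}$ entries, which is too many. The next step reduces the dimension by a fixed proportion, and it can be repeated until the dimension is close to $u$.

**Proposition 4.6** *Fix $\alpha$ with $1/\alpha$ a positive integer, and let $u$ be a sufficiently large integer. From a system of size $T$ and dimension $d\ge(1+3\alpha)u$, one can construct in time polynomial in $T$ and $d$ a system of size $Td^{O(1/\alpha)}$ and dimension $d-\lfloor\alpha d/20\rfloor$. If the old system is solvable, so is the new one. If the old system is $(\ell,M)$-rigid, with $2\ell\le2^u$ and $M\ge1$, then the new one is $(\ell/3,2500M)$-rigid.*

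**Proof** Put $\kappa=\lfloor\alpha d/20\rfloor$, $\delta=1/20$ and $\eta=1/1000$. Proposition 2.3 gives a $(2^{u+3\kappa},\eta)$-lossless family of $D=d^{O(1/\alpha)}$ maps $h$ on $V$. Their ranks are at most

$$(1+\alpha)(u+3\kappa)+O(\alpha^{-1}\log d)\le(1-\alpha/5)d+O(\alpha^{-1}\log d)\le d-\kappa-3.$$

For each $h$, choose a $\kappa$-dimensional subspace $K_h\subseteq\ker h$.

*A frame.* Three copies of the family $(K_h)$ form a $(2^u,\delta)$-frame. Condition (F1) follows from Lemma 2.2(b).

For (F2), sample $K_1,K_3$ from one copy and $K_2,K_4$ from the other, and write $v_1,\dots,v_4$ for their sets. By Lemma 2.2(b), with probability at least $1-4\delta-6\eta>3/4$ the sum of the four subspaces is direct and the four sets

$$v_1\cap v_2,\quad v_2\cap v_3,\quad v_3\cap v_4,\quad v_4\cap v_1$$

are nonempty. Each is then a single point. The successive differences of these points lie in $K_2,K_3,K_4,K_1$ and sum to zero, so the points coincide. Fix $K_1,K_2$ for which the conditional probability exceeds $3/4$. The point of $v_1\cap v_2$ then satisfies (F2).

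*The new system.* For each old index $i$, make a list of $\kappa$-dimensional subspaces. For every $h$, the list contains:

- the subspace $K_h$;
- a subspace of $\ker(h\varphi)$, for each side $(i,\varphi)$ of an old equation;
- a subspace of $\ker h\cap(B-B)$, for each old exclusion $(i,B)$.

The rank bound guarantees that these subspaces exist. Each list entry $Z$ becomes a new index, with a table $\mu_{i,Z}$ on $V/Z$. We impose three groups of constraints.

1. For each listed $Z$ and each $h$, the tables $\mu_{i,Z}$ and $\mu_{i,K_h}$ have equal images in $V/(Z+K_h)$.
2. For each old equation $(i,\varphi,j,\psi)$ and each $h$, the two associated tables have equal images under the maps induced by $h\varphi$ and $h\psi$.
3. For each old exclusion $(i,B)$ and each $h$, the set $B/Z$ is excluded for the associated $Z$.

The new size is at most $5TD^2$. Projecting point masses shows that solvability is preserved.

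*Rigidity.* Take $\ell/3$-sparse new tables with defect $\Delta$. Theorem 4.3 and Lemma 2.2(b) give $\ell$-sparse tables $\mu_i$ on $V$ such that

$$\|\mu_{i,Z}-(\mu_i\bmod Z)\|_1\le800\Delta\quad\text{for every listed }Z. \tag{10}$$

For an old equation, (10) and the second group of constraints give $\|h(\varphi\mu_i-\psi\mu_j)\|_1\le1601\Delta$ for every $h$. For an old exclusion, (10) and the third group give

$$\|h(\mu_i|_B)\|_1\le\|(\mu_i\bmod Z)|_{B/Z}\|_1\le801\Delta\quad\text{for every }h.$$

The tables to which $h$ is applied here are $2\ell$-sparse. By Lemma 2.2(a), the defect of $(\mu_i)$ in the old system is at most $1700\Delta$. Thus $\|\mu_i\|_1\le1700M\Delta$, and (10) gives $\|\mu_{i,Z}\|_1\le2500M\Delta$. □

### 4.4 The gap theorem

**Theorem 4.7** *Fix $0<\epsilon<1$. A deterministic polynomial-time algorithm maps each 3-CNF formula $\Phi$ to an integer matrix $C$ with $n\ge|\Phi|$ columns, at most $n^{1+\epsilon}$ rows, and $\max_i\|C_i\|_1\le n^\epsilon$, such that the following hold.*

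*(a) If $\Phi$ is satisfiable, then $Cx=0$ for some $x\in\{0,1\}^n$ with $1\le\|x\|_0\le n^\epsilon$.*

*(b) If $\Phi$ is unsatisfiable, then $\|Cx\|_1\ge\|x\|_1$ for all $x\in\mathbb R^n$ with $\|x\|_0\le n^{1-\epsilon}$.*

**Proof** Choose $\alpha\le\epsilon/5$ with $1/\alpha$ an integer. Let $N\ge|\Phi|$ be large, and apply Proposition 4.5 with $J=(c+1)/\alpha$. Then apply Proposition 4.6 until the dimension falls below $(1+3\alpha)u$. This takes $O(\alpha^{-1}\log u)$ steps, and the final dimension satisfies $u\le d<(1+3\alpha)u$.

Together these steps change the size and the two rigidity parameters by factors of at most

$$2^{O(\alpha^{-2}\log^2u)}=N^{o(1)}.$$

Put $W=N^{c+1}\le2^{\alpha u}$. The final system has size at most $W$. It is solvable if $\Phi$ is satisfiable, and $(2^u/W,W)$-rigid otherwise.

List all table entries in a vector $x\in\mathbb R^n$. Then

$$2^u\le n\le W2^d\le2^{(1+4\alpha)u},$$

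so $n$ is polynomial in $N$, and $W\le n^\alpha$. Let $C_0x$ list all entries of the tables $\varphi\mu_i-\psi\mu_j$ and $\mu_i|_B$ that occur in the constraints. The integer matrix $C_0$ has at most $Wn$ rows, and its columns have $\ell_1$ norm at most $2W$. Set $C=W^2C_0$. Its columns have norm at most $2W^3\le n^\epsilon$.

In case (a), the point masses give a kernel vector with at most $W$ ones. In case (b), note that

$$2^u/W\ge n^{(1-\alpha)/(1+4\alpha)}\ge n^{1-\epsilon}.$$

The defect is at most $\|C_0x\|_1$, so each of the at most $W$ tables has norm at most $W\|C_0x\|_1$. Summing gives $\|x\|_1\le\|Cx\|_1$. □

## 5 Hardness of approximation

We now show that the exponent of Theorem 3.1 is optimal, even if the minimum of the three parameters is replaced by their maximum. Put $\bar k:=\max\{m,n,k_0\}$.

**Theorem 5.1** *Fix rationals $0<p<1\le q\le2$ and $0<\epsilon<1-p$. It is NP-hard, under deterministic many-one reductions, to distinguish instances of (2) with*

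$$F^*\le\bar k^{-(1-p-\epsilon)}F(0)$$

*from instances with*

$$F^*\ge3^{1-q}F(0).$$

*For $q=1$, the second case says that $x=0$ is a global minimizer. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method for (2) has ratio $O(\bar k^{\,1-p-\epsilon})$.*

**Proof** Let $C$ be given by Theorem 4.7 with a small rational parameter $\epsilon_1$, and let $m-1$ be its number of rows. We may assume that $n$ is large. Put $\ell=\lfloor n^{1-\epsilon_1}\rfloor$ and $\omega=\lceil m^{1-1/q}\rceil$, and define

$$A=\begin{pmatrix}\mathbf 1^T\\ \omega C\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix},$$

where $\mathbf 1$ is the all-ones vector. Let $\lambda$ be the least power of two that is at least $2n^{\epsilon_1}\ell^{p-1}$. Then $F(0)=1$ and

$$n^{p-1}\le\lambda\le8n^{p-1+2\epsilon_1}.$$

We have $a\le1+\omega n^{\epsilon_1}\le n^{1-1/q+O(\epsilon_1)}$. Hence $a^p/\lambda\le n^{1-p/q+O(\epsilon_1)}$, and (3) gives

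$$n\le\bar k\le n^{1+O(\epsilon_1)}, \tag{11}$$

where the implied constant depends only on $p$ and $q$.

Suppose that $\Phi$ is satisfiable. Scale the vector of Theorem 4.7(a) so that its entries sum to one. It then satisfies $Ax=b$ and $\|x\|_p^p\le n^{\epsilon_1}$. Hence $F^*\le8n^{p-1+3\epsilon_1}$. By (11), this is at most $\bar k^{-(1-p-\epsilon)}$ when $\epsilon_1$ is small enough.

Suppose that $\Phi$ is unsatisfiable, and let $x\in\mathbb R^n$ be arbitrary. Write $x=x'+x''$, where $x'$ keeps the $\ell$ entries of largest modulus. Every entry of $x''$ has modulus at most $\ell^{-1/p}\|x\|_p$, so

$$\|x''\|_1\le\ell^{1-1/p}\|x\|_p.$$

By Theorem 4.7(b), the column bound for $C$, and the choice of $\lambda$,

$$\|x\|_1\le\|Cx'\|_1+\|x''\|_1\le\|Cx\|_1+2n^{\epsilon_1}\|x''\|_1\le\|\omega Cx\|_q+(\lambda\|x\|_p^p)^{1/p}. \tag{12}$$

Put $s_1=|\mathbf 1^Tx-1|$, $s_2=\|\omega Cx\|_q$ and $s_3=\lambda\|x\|_p^p$, so that $F(x)=s_1^q+s_2^q+s_3$. If $s_3\ge1$, then $F(x)\ge1$. Otherwise $s_3^{1/p}\le s_3$, and (12) gives

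$$1\le s_1+\|x\|_1\le s_1+s_2+s_3.$$

Therefore $F(x)\ge s_1^q+s_2^q+s_3^q\ge3^{1-q}$.

The last assertion follows by applying this gap with $\epsilon/2$ in place of $\epsilon$. □

The next corollary compares the losses without reference to the dimensions.

**Corollary 5.2** *Consider (2) with $\max_i\|A_i\|_q\le1$, $\|b\|_q\le1$ and $0<\lambda\le1$, where $\lambda$ is part of the input. Put*

$$\beta=\frac{q(1-p)}{q-p}.$$

*Ratio $26\lambda^{-\beta}$ is attainable in polynomial time. Unless $\mathrm P=\mathrm{NP}$, ratio $O(\lambda^{-\beta+\epsilon})$ is not attainable in polynomial time for any $0<\epsilon<\beta$.*

**Proof** For such data, $\lceil k_0\rceil\le2\lambda^{-q/(q-p)}$, so Theorem 3.1 gives the first claim.

For the second, take an instance from the proof of Theorem 5.1. Choose an integer $j\ge0$ such that $jp$ is an integer and $a\le2^j=O(a)$. Replace $A$ by $2^{-j}A$ and $\lambda$ by $2^{-jp}\lambda$. This is a change of variables that preserves $F^*$, $F(0)$ and $k_0$. The new instance is normalized and has $\lambda^{-q/(q-p)}=O(k_0)$. On it, ratio $O(\lambda^{-\beta+\epsilon})$ would imply ratio $O(k_0^{\,1-p-\epsilon(q-p)/q})$, which Theorem 5.1 excludes. □

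The exponent $\beta$ equals 1 at $q=1$ and is strictly decreasing in $q$. We finish with the equality-constrained problem.

**Corollary 5.3** *Fix a rational $0<p<1$. For feasible instances of (1), a basic optimal solution of $\min\{\|x\|_1:Ax=b\}$ has ratio $\min\{m,n\}^{1-p}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method has ratio $O(\max\{m,n\}^{1-p-\epsilon})$ for any $0<\epsilon<1-p$.*

**Proof** Let $z$ be such a basic solution, and let $x$ be feasible. Then

$$\|z\|_p^p\le\min\{m,n\}^{1-p}\|z\|_1^p,\qquad \|z\|_1\le\|x\|_1\le\|x\|_p.$$

For the lower bound, use the instances in the proof of Theorem 5.1 with $q=1$. If $\Phi$ is satisfiable, some feasible point has $\lambda\|x\|_p^p\le8n^{p-1+3\epsilon_1}$. Otherwise every feasible point has $\lambda\|x\|_p^p=F(x)\ge1$. An infeasible system can arise only in the second case, and Gaussian elimination detects it. The claim follows from (11). □

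## 6 Concluding remarks

Assuming $\mathrm P\ne\mathrm{NP}$, we have determined the optimal approximation exponent of $\ell_q-\ell_p$ minimization for fixed rationals $0<p<1\le q\le2$. The lower bounds for nonzero entries in [9, 23] turn out to identify the parameter $k_0$ that governs the dimension-free ratio. For $q=1$, the reweighted method of [23], started from Algorithm 1, already has the optimal exponent.

These are worst-case statements about objective values, and they do not conflict with recovery guarantees for special or random matrices. We have not determined the lower-order factors hidden by $\epsilon$. The cases $q>2$ and $p\to1$ with the dimension are also not treated here.
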